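# Minimizing convex barrier criteria at the accelerated rate given by the curvature at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a criterion containing a barrier is not Lipschitz continuous, and the usual guarantees of descent methods involve the curvature on a whole level set. We show that the curvature at the minimizer is enough. The criteria considered are sums of a convex function with Lipschitz gradient, a convex term with a computable proximal map, and convex functions of affine forms whose derivatives are concave. They include the logarithmic, entropy and power barriers of any polyhedron, with any positive weights. Let $L$ bound the Lipschitz constant of the smooth part plus the norm of the barrier Hessian at the minimizer. If the smooth part is $\sigma$-strongly convex, a randomized method, given $L$, $\sigma$ and a bound on the distance to the minimizer, halves that bound with $\tilde O(\sqrt{L/\sigma})$ gradients, proximal steps and matrix-vector products. This holds from any starting point. The method rests on a quadratic majorant, which exists once a price is attached to the curvature of each term. We also treat logarithmic barriers without strong convexity, and give a deterministic variant governed by the trace of the Hessian. Finally, we show that no line search gives the same guarantee to the classical interior descent methods with diagonal preconditioning.

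## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)=P(x)+B(x)+R(x),\qquad B(x)=\sum_{i=1}^m\psi_i(C_i(x)),\qquad C_i(x)=a_i^Tx+\rho_i. \tag{1}$$

Here $P$ is convex with an $L_P$-Lipschitz gradient, and $R$ is a simple convex term, possibly zero. The barrier parameter is absorbed in the functions $\psi_i$, whose model cases are

$$-\kappa_i\log u,\qquad \kappa_i\,u\log u,\qquad -\kappa_i u^r\quad(0<r<1),\qquad \kappa_i>0. \tag{2}$$

In large inverse problems, the dominant cost is the number of *products* of a vector by $A=[a_1,\dots,a_m]^T$ or by $A^T$.

Chouzenoux, Moussaoui and Idier [1] point out that quadratic majorants are unsuited to such criteria, and design a line search based on a log-quadratic majorant. Their convergence analysis uses a Lipschitz constant of $\nabla F$ around the initial level set. This constant can be very large. For $u-\log u$ and an initial gap $\Delta$, it is at least $e^{2\Delta}$, whereas the curvature at the minimizer is $1$. For the entropy barrier it can be infinite.

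Close to a minimizer $x^*$, the relevant constant is only

$$L_*=\|\nabla^2B(x^*)\|.$$

It is thus natural to ask whether the singularity has any intrinsic cost, or whether the accelerated rate associated with $L_*$ can be reached from the start. We prove that it can, up to logarithmic factors. Suppose that bounds $L\ge L_P+L_*$ and $D\ge\|x_0-x^*\|$ are given.

- If $P$ is $\sigma$-strongly convex, a randomized method finds a point within distance $\varepsilon$ of $x^*$ with $\tilde O(\sqrt{L/\sigma}\,\log(D/\varepsilon))$ products (Corollary 1).
- For logarithmic barriers, convex $P$ and $\varepsilon<\min_i\kappa_i/8$, it finds a strictly feasible point with $F(x)-F(x^*)\le\varepsilon$ using $\tilde O(1+D\sqrt{L/\varepsilon})$ products (Corollary 2).

The hidden factors do not involve the level set, the weights or the distance to the boundary. No sign or rank condition is imposed on $A$. Both statements follow from Theorem 1. When $R=0$ and $P$ is strongly convex, Theorem 2 adds a deterministic method with exact subspace searches, for which the barrier contributes only $(\operatorname{tr}\nabla^2B(x^*)/\sigma)^{1/3}$ to the count. The intermediate iterates of both methods may leave the feasible domain.

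Several approaches already dispense with Lipschitz gradients. Bregman gradient methods have rates of order $1/k$ or $(\log k)/k$ [2,3], and relative smoothness alone does not permit acceleration [4,5]. Global bounds based on self-concordance depend on the initial gap [6]. For packing and covering programs, acceleration independent of the size of the entries has been obtained using the nonnegativity of the data [7].

The closest results we know are the following two. Under generalized smoothness, Tyurin [8] obtains an accelerated leading term governed by the curvature bound at zero gradient, plus a term that depends on the growth of the curvature and on the starting point. For logarithmic terms, Bompaire, Bacry and Gaïffas [9] prove a nonaccelerated linear rate for dual coordinate ascent. It is expressed row by row through the dual solution and uses a priori bounds on that solution. We know of no earlier global accelerated bound in which the barrier enters only through $L_*$.

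Some of our tools are borrowed. Quadratic continuation of a barrier is classical [10]. Reweighting rows so as to compete with unknown good weights comes from work on semi-random models [11,12]. The procedure of §4.2 adapts multiplicative methods for packing programs [13,14], with the Schatten norm potential of [15]. The outer iteration is Nesterov's, in the form given in [16]. The new ingredients are the priced majorant (Property 2) and the way the prices are carried through the accelerated iteration.

Assumptions are stated in §2, and §3 explains why a better line search cannot give these results. The majorant is built in §4 and the iterates are studied in §5. Convergence results follow in §6, and two applications in §7.

## 2 Preliminaries

**Assumption 1.** $P$ is convex on $\mathbb R^n$ with an $L_P$-Lipschitz gradient. $R$ is proper, closed and convex, and its proximal map is available.

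**Assumption 2.** Each $\psi_i$ is convex and differentiable on $I_i=(0,\infty)$ or on $I_i=\mathbb R$, and $\dot\psi_i$ is concave. If $I_i=(0,\infty)$, then $\dot\psi_i(u)\to-\infty$ as $u\downarrow0$.

Assumption 2 holds for the barriers (2), as noted in [1, Lemma 1]. It also holds for $1/u$, $e^{-u}$, $u^2$ and $\min(u,0)^2$. We write $\ddot\psi_i$ for the right derivative of $\dot\psi_i$, extended by $+\infty$ outside $I_i$. It is nonnegative, nonincreasing and right-continuous.

**Assumption 3.** $F$ has a minimizer $x^*$ on $\mathcal C=\{x: C_i(x)\in I_i\ \forall i\}$, with finite value $F^*$. A point $x_0\in\operatorname{dom}R$ and a positive number $D\ge\|x_0-x^*\|$ are given.

The point $x_0$ need not belong to $\mathcal C$. We set

$$H(w)=\sum_iw_ia_ia_i^T,\qquad w_i^*=\ddot\psi_i(C_i(x^*)),\qquad L_*=\|H(w^*)\|.$$

The rows $a_i$ are nonzero and their norms are known. By rescaling the argument of $\psi_i$ we take $\|a_i\|=1$, which changes neither $F$ nor $H(w^*)$.

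Arithmetic is exact. Operations on a single $\psi_i$ require no product and are not counted. They consist in evaluating $\psi_i$ and its derivatives, and in finding where a monotone scalar function crosses a given level. For $X\ge1$, the notation $\tilde O(X)$ means $X$ times a fixed power of $\log(4mnX/\zeta)$, up to an absolute constant. Here $\zeta$ is the failure probability, and we put $\zeta=1$ for a deterministic method.

Let $\psi$ be one of the $\psi_i$, with domain $I$. Call a real number $w$ *admissible* if $w\ge\ddot\psi(u)$ for some $u$. For such $w$, put $\tau(w)=\inf\{u:\ddot\psi(u)\le w\}\in I\cup\{-\infty\}$. Then $\tau$ is nonincreasing, and $u<\tau(w)$ if and only if $\ddot\psi(u)>w$. Define on $\mathbb R$

$$\psi^w(u)=\begin{cases}\psi(u),&u\ge\tau(w),\\ \psi(\tau(w))+\dot\psi(\tau(w))(u-\tau(w))+\frac w2(u-\tau(w))^2,&u<\tau(w).\end{cases}$$

**Lemma 1.** *The function $\psi^w$ is convex, its derivative is $w$-Lipschitz, and $\psi^w\le\psi$ on $I$. For $w'\ge w$ and $u\in\mathbb R$,*

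$$\psi^{w'}(u)-\psi^w(u)=\frac12\int_w^{w'}(\tau(t)-u)_+^2\,dt. \tag{3}$$

*Proof.* The derivative of $\psi^w$ is locally absolutely continuous, with derivative $\min(\ddot\psi,w)$ almost everywhere. This gives the first three claims. Both sides of (3) vanish for large $u$ and have locally absolutely continuous derivatives. Almost everywhere, both have as second derivative the length of $\{t\in[w,w']:t<\ddot\psi(u)\}$. ∎

For a vector $w$ of admissible values, let $B^w$ and $F^w$ be obtained by replacing each $\psi_i$ by $\psi_i^{w_i}$. By (3), they are nondecreasing in $w$. Progress will be measured with

$$\tilde F=F^{4w^*}.$$

This is the criterion in which the curvature of each term is clipped at four times its value at the solution. The algorithms do not know it.

**Lemma 2.** *If $w\ge w^*$, then $x^*$ minimizes $F^w$ on $\mathbb R^n$ and $F^w(x^*)=F^*$. More precisely, with $\mathcal D_f(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)$,*

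$$F^w(x)-F^*\ge \mathcal D_P(x,x^*)+\sum_i\mathcal D_{\psi_i^{w_i}}\big(C_i(x),C_i(x^*)\big). \tag{4}$$

*Proof.* Since $\tau_i(w_i)\le C_i(x^*)$, the functions $B^w$ and $B$ have the same value and gradient at $x^*$. Since $\mathcal C$ is open, $-\nabla(P+B)(x^*)\in\partial R(x^*)$. The corresponding subgradient inequality is (4). ∎

## 3 Interior descent strategies for barrier functions

Consider methods that start from $0$ and generate vectors by three operations:

- linear combination of earlier vectors;
- multiplication of an earlier vector by a diagonal matrix;
- *evaluation* of $\nabla F(x)$ or $\nabla^2F(x)d$, where $x\in\mathcal C$ and $d$ are earlier vectors.

The coefficients are arbitrary, so every line search is allowed. The class contains the gradient, nonlinear conjugate gradient, BFGS and truncated Newton methods with diagonal preconditioners.

**Property 1.** *For every $k\ge1$ there is a problem (1) with $R=0$, $n=k+1$ and $m=2k$ logarithmic terms of unit weight, such that $P$ is $1$-strongly convex, $L_P+L_*\le19$ and $0\in\mathcal C$, with the following property. Every point $x\in\mathcal C$ generated with at most $k$ evaluations satisfies $\|x-x^*\|\ge\frac34\|x^*\|$.*

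*Proof.* We use the usual chain argument. Write $x=(t,v)\in\mathbb R\times\mathbb R^k$, and let $e=(1,\dots,1)/\sqrt k$ and $\Theta=4k^{3/2}$. Put

$$P(x)=\tfrac12\|x\|^2-4\Theta t+\tfrac12(3t-e^Tv-\Theta)_+^2,\qquad B(x)=-\sum_{j=1}^k\big[\log(1-\delta_j)+\log(1+\delta_j)\big],$$

where $\delta_1=t/\sqrt k-v_1$ and $\delta_j=v_{j-1}-v_j$ for $j\ge2$. Both gradients vanish at $x^*=(\Theta,\Theta e)$. We have $L_P\le11$, and $L_*\le8$ because $\sum_j\delta_j^2\le4\|x\|^2$.

If $x\in\mathcal C$ and $v_k=0$, then $|t|<k^{3/2}$ and $\|v\|<k^{3/2}$. Hence $\|x\|\le\|x^*\|/4$, and the last term of $P$ vanishes near $x$. At such a point the Hessian is tridiagonal. Moreover, if $x$ is supported on the first $q$ coordinates, then $\nabla F(x)$ is supported on the first $q+1$. By induction, after $q\le k$ evaluations all vectors are supported on the first $q$ coordinates. In particular $v_k=0$. ∎

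On these problems, Corollary 1 halves the distance with a number of operations of the counted kinds that is polylogarithmic in $m$.

## 4 Proposed majorant function

Let $L\ge L_P+L_*$ be a given positive number. Dividing $F$ by $L$, we assume $L=1$ in §4 and §5. Then $w_i^*\le\|H(w^*)\|\le1$. Let $p$ be the smallest odd integer with $p\ge\log(4mn)$, and set

$$\omega_i=\max\{1/m,\ \ddot\psi_i(C_i(x_0)+D)\},\qquad c(w)=w\,(mw)^{1/p}.$$

Since $C_i(x^*)\le C_i(x_0)+D$, we have $\omega_i\le\max(1/m,w_i^*)$. Therefore

$$1/m\le\omega_i\le1,\qquad\|H(\omega)\|\le2,\qquad\tau_i(\omega_i)\le C_i(x_0)+D. \tag{5}$$

On $[1/m,4]$ we have $w\le c(w)\le \mathrm e\,w$ and $\dot c(w)\ge1$, and $\ddot c(w)=\dot c(w)/(pw)$ is decreasing. Scalar functions act on vectors componentwise.

The analysis uses two vectors unknown to the algorithm:

$$w_i^\circ=\max(1/m,4w_i^*)\in[\omega_i,4],\qquad c^\circ=c(w^\circ).$$

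They satisfy

$$\|H(c^\circ)\|\le5\mathrm e<14. \tag{6}$$

### 4.1 Construction of the majorant function

We attach a price $\nu\ge0$ to the curvature of each term:

$$\Psi_i(s,\nu)=\max_{w\in[\omega_i,4]}\ \{\psi_i^w(s)-\nu c(w)\}. \tag{7}$$

For a price vector $\nu\in\mathbb R^m_+$, let $G(x,\nu)=P(x)+\sum_i\Psi_i(C_i(x),\nu_i)$. Taking $w=w^\circ$ in (7) gives

$$\tilde F(x)\le G(x,\nu)+R(x)+\nu^Tc^\circ. \tag{8}$$

The next property provides a quadratic majorant whose curvature is proportional to the *current* maximizer $w$. It is valid for a displacement of any length, provided that the price is raised in proportion to the squared displacement.

**Property 2.** *Let $w$ attain the maximum in (7) at $(s,\nu)$, and let $g=\dot\psi_i^w(s)$. For every $\delta\in\mathbb R$,*

$$\Psi_i(s+\delta,\nu+4p\delta^2)\le\Psi_i(s,\nu)+g\delta+2pw\delta^2. \tag{9}$$

*If $48p^2\delta^2\le\nu$, the last term can be omitted.*

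*Proof.* We drop the index $i$. Fix $w'\in[\omega,4]$. Let $J$ be the interval between $w$ and $w'$, and let $W=\max(w,w')$. With $r(t)=(\tau(t)-s)_+$, formula (3) shows that the function maximized in (7) has derivative

$$f(t)=\tfrac12r(t)^2-\nu\dot c(t)$$

almost everywhere. The function $f$ is nonincreasing. It is nonnegative to the left of $w$ and nonpositive to the right. Since $r$ is nonincreasing, it follows that $|f(t)|\ge\nu|\dot c(t)-\dot c(w)|$ in the interior of $J$. Hence

$$\Delta:=\Psi(s,\nu)-\big[\psi^{w'}(s)-\nu c(w')\big]=\int_J|f|\ \ge\ \frac{\nu\,\ddot c(W)|J|^2}{2}=\frac{\nu\,\dot c(W)|J|^2}{2pW}. \tag{10}$$

Differentiating (3) gives $v:=|\dot\psi^{w'}(s)-g|=\int_Jr$. By the Cauchy–Schwarz inequality and (10),

$$v^2\le|J|\int_Jr^2\le2|J|\Delta+2\nu\,\dot c(W)|J|^2\le6pW\Delta. \tag{11}$$

Since $\dot\psi^{w'}$ is $w'$-Lipschitz and $c(w')\ge w'$,

$$\psi^{w'}(s+\delta)-(\nu+4p\delta^2)c(w')\le\Psi(s,\nu)+g\delta+E,\qquad E=v|\delta|-\Delta-(4p-\tfrac12)w'\delta^2.$$

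By (11), $v|\delta|-\Delta\le\frac32pW\delta^2$. There are two cases.

- If $w'\ge w/2$, then $W\le2w'$, so $E\le0$.
- If $w'<w/2$, then $W=w$, so $E\le2pw\delta^2$. If also $48p^2\delta^2\le\nu$, then (10) gives $\Delta\ge\nu w/(8p)\ge6pw\delta^2$. Then (11) gives $v|\delta|\le\Delta$, so $E\le0$.

Maximizing over $w'$ proves both claims. ∎

For a step $d$, the price increase is $4p(Ad)^2$. It adds $4p\,d^TH(c^\circ)d\le56p\|d\|^2$ to the last term of (8). Each step is thus charged according to the curvature at the solution.

### 4.2 Selection of the curvatures

To use (9) we need $\|H(w)\|$ to be small. This is achieved by a further price increase, chosen so that it almost pays for itself in (8).

Fix a point $y$ and base prices $\bar\nu\in\mathbb R_+^m$. On $[\omega_i,4]$, consider the nonincreasing function

$$b_i(w)=\frac{(\tau_i(w)-C_i(y))_+^2}{2\dot c(w)}.$$

Let $\bar w_i=\inf\{w\in[\omega_i,4]:b_i(w)\le\bar\nu_i\}$, with $\bar w_i=4$ if this set is empty. Define the surcharge

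$$\pi_i(w)=b_i(w)-\bar\nu_i\quad(\omega_i\le w<\bar w_i),\qquad\pi_i(\bar w_i)=0.$$

It is nonnegative and nonincreasing. At price $\nu$, the function maximized in (7) has derivative $\dot c(t)(b_i(t)-\nu)$. Consequently,

$$\text{every }w\in[\omega_i,\bar w_i]\text{ attains the maximum in (7) at }\big(C_i(y),\ \bar\nu_i+\pi_i(w)\big). \tag{12}$$

Let $\|\cdot\|_p$ denote the Schatten norm. For $w>0$, the matrix $H=H(w)$ is positive definite on the span of the $a_i$. Put

$$q_i=\frac{a_i^TH^{p-1}a_i}{\|H\|_p^{p-1}}.$$

Hölder's inequality gives $\operatorname{tr}H^{p-1}\le n^{1/p}\|H\|_p^{p-1}$. With (6), this yields

$$q^Tc^\circ\le14\mathrm e<39. \tag{13}$$

**Lemma 3** (cf. [14,15]). *If $H\succ0$ and $0\preceq U\preceq H/p$, then*

$$\|H+U\|_p\le\|H\|_p+2\operatorname{tr}(H^{p-1}U)/\|H\|_p^{p-1}.$$

*Proof.* Let $H_t=H+tU$ and $\varphi(t)=\operatorname{tr}H_t^p$ for $t\in[0,1]$. In an eigenbasis of $H_t$, with eigenvalues $\lambda_a$,

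$$\ddot\varphi(t)=p\sum_{j=0}^{p-2}\sum_{a,b}\lambda_a^j\lambda_b^{p-2-j}U_{ab}^2.$$

The inner sum is a convex function of the real variable $j$. It equals $\operatorname{tr}(H_t^{p-1}UH_t^{-1}U)$ at both $j=-1$ and $j=p-1$. Since $U\preceq H_t/p$, we have $UH_t^{-1}U\preceq U/p$. Hence $\ddot\varphi\le(p-1)\operatorname{tr}(H_t^{p-1}U)\le\dot\varphi$, which gives $\varphi(1)\le\varphi(0)+2\dot\varphi(0)$. The result follows from the concavity of the $p$th root. ∎

Fix a number $N\ge1$ of outer iterations and $\zeta\in(0,1)$, and set

$$S=\lceil\log_2(112mN^3)\rceil,\qquad K=13000\,pS,\qquad\ell=\lceil32\log(8mNSp^2/\zeta)\rceil.$$

To estimate $q$, draw a fresh $n\times\ell$ standard Gaussian matrix $Z$. Compute $AH^{(p-1)/2}Z$, which takes $p\ell$ products. Let $\gamma_i$ be the squared norm of its $i$th row divided by $\ell$, and put

$$\hat q_i=\gamma_i\big/(w^T\gamma)^{(p-1)/p}.$$

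Call the estimate *accurate* if $\gamma_i/(a_i^TH^{p-1}a_i)\in[\frac12,\frac32]$ for all $i$. Since $\sum_iw_i\,a_i^TH^{p-1}a_i=\|H\|_p^p$, an accurate estimate satisfies $q_i/3\le\hat q_i\le3q_i$.

Each of these ratios has the law $\chi^2_\ell/\ell$, and $\Pr(|\chi_\ell^2/\ell-1|\ge t)\le2\exp(-\ell t^2/8)$ for $0<t<1$ [17, Example 2.11]. So, conditionally on the past, an estimate is inaccurate with probability at most $\zeta/(4NSp^2)$.

**Selection procedure.** Start from $w=\omega$. For $j=0,\dots,S-1$, run a *stage* with level $\lambda=2^{-j}\cdot112mD^2$. A stage consists of $4p^2$ *rounds* of the following two steps.

1. If $\pi(w)^Tw\ge\lambda$, stop and return $w$.
2. Compute $\hat q$. For every $i$ with $500\,\pi_i(w_i)>\lambda\hat q_i$, replace $w_i$ by $\min\{\bar w_i,(1+1/p)w_i\}$.

If all stages are completed, return $w$. The procedure uses at most $4Sp^3\ell$ products.

**Property 3.** *Suppose that $\|y-x_0\|\le3D$ and that all estimates are accurate. Then the returned vector satisfies*

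$$\|H(w)\|\le K,\qquad\pi(w)^T\big(c^\circ-c(w)\big)\le D^2/N^3.$$

*Proof.* Step 2 is executed only when $\pi(w)^Tw<\lambda$. The indices it selects then satisfy

$$\sum_{i\text{ selected}}w_iq_i\le\frac{1500}{\lambda}\,\pi(w)^Tw\le1500.$$

By Lemma 3, applied on the span of the $a_i$, a round increases $\|H(w)\|_p$ by at most $3000/p$. By (5), its initial value is at most $2\mathrm e$. Hence $\|H(w)\|\le2\mathrm e+12000pS\le K$.

The quantity $\pi(w)^Tc^\circ$ never increases during the procedure. We claim that it is at most $\lambda$ at the start of each stage, and at most $\lambda/2$ at the end of each completed stage. By (5), $\tau_i(\omega_i)-C_i(y)\le4D$, so $\pi_i\le8D^2$. By (6), $c_i^\circ\le14$. The claim thus holds at the start of the first stage.

Consider a completed stage. A selected index has $\pi_i(w_i)>0$, so $w_i<\bar w_i\le4$. Since $\omega_i\ge1/m$ and $(1+1/p)^{2p^2}\ge \mathrm e^p\ge4m$, each index is selected at most $2p^2$ times. It is therefore unselected in at least half of the rounds of the stage. In such a round $t$, its surcharge is at most $3\lambda q_i^{(t)}/500$. Surcharges only decrease, so at the end of the stage

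$$\pi_i(w_i)\le\frac{6\lambda}{500}\cdot\frac1{4p^2}\sum_{t=1}^{4p^2}q_i^{(t)}.$$

By (13), $\pi(w)^Tc^\circ\le234\lambda/500\le\lambda/2$. This proves the claim.

If the procedure stops in step 1, then $\pi(w)^Tc^\circ\le\lambda\le\pi(w)^Tw\le\pi(w)^Tc(w)$. Otherwise $\pi(w)^Tc^\circ\le2^{-S}\cdot112mD^2\le D^2/N^3$. ∎

## 5 Properties of the iterate series

Let $M=5pK$, $z_0=x_0$ and $\nu_0=0$. For $k=0,\dots,N-1$, put $\theta_k=2/(k+2)$ and

$$y_k=(1-\theta_k)x_k+\theta_kz_k.$$

Run the selection procedure at $y_k$ with base prices $(1-\theta_k)\nu_k$. Let $w_k$ be the returned vector and $\pi_k$ its vector of surcharges. Then set

$$\begin{aligned}
g_k&=\nabla(P+B^{w_k})(y_k),\\
z_{k+1}&=\arg\min_z\ \big\{g_k^Tz+R(z)+\tfrac12\theta_kM\|z-z_k\|^2\big\},\\
x_{k+1}&=(1-\theta_k)x_k+\theta_kz_{k+1},\\
\nu_{k+1}&=(1-\theta_k)\nu_k+\pi_k+4p\,\big(A(x_{k+1}-y_k)\big)^2.
\end{aligned} \tag{14}$$

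The error is measured by

$$e_k=G(x_k,\nu_k)+R(x_k)+\nu_k^Tc^\circ-F^*.$$

By (8) and Lemma 2, $e_k\ge\tilde F(x_k)-F^*\ge0$.

**Property 4** (sufficient decrease). *If the conclusions of Property 3 hold at iteration $k$, then*

$$e_{k+1}\le(1-\theta_k)e_k+\frac{\theta_k^2M}2\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big)+\frac{D^2}{N^3}. \tag{15}$$

*Proof.* We omit the index $k$ on $\theta,y,w,\pi,g$. Put $f=P+B^w$, $\nu'=(1-\theta)\nu_k+\pi$ and $d=x_{k+1}-y=\theta(z_{k+1}-z_k)$.

By (12), each $w_i$ attains the maximum in (7) at $(C_i(y),\nu'_i)$. Hence $G(y,\nu')=f(y)-\nu'^Tc(w)$. Apply (9) to every term with $\delta=a_i^Td$, and use $L_P\le1$:

$$G(x_{k+1},\nu_{k+1})+\nu_{k+1}^Tc^\circ\le f(y)+g^Td+\nu'^T(c^\circ-c(w))+\tfrac12\|d\|^2+2p\,d^TH(w)d+4p\,d^TH(c^\circ)d.$$

The three quadratic terms add up to at most $(\frac12+2pK+56p)\|d\|^2\le\frac M2\|d\|^2$. By Property 3,

$$\nu'^T(c^\circ-c(w))\le(1-\theta)\nu_k^T(c^\circ-c(w))+D^2/N^3.$$

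Since $f$ is convex,

$$f(y)+g^Td\le(1-\theta)f(x_k)+\theta f(x^*)+\theta g^T(z_{k+1}-x^*).$$

By (7), $f(x_k)-\nu_k^Tc(w)\le G(x_k,\nu_k)$. By Lemma 1, $f(x^*)\le F^*-R(x^*)$. Also $R(x_{k+1})\le(1-\theta)R(x_k)+\theta R(z_{k+1})$. Combining these inequalities gives

$$e_{k+1}\le(1-\theta)e_k+\theta\Big[g^T(z_{k+1}-x^*)+R(z_{k+1})-R(x^*)+\frac{\theta M}2\|z_{k+1}-z_k\|^2\Big]+\frac{D^2}{N^3}.$$

The function minimized by $z_{k+1}$ is $\theta M$-strongly convex. So the bracket is at most $\frac{\theta M}2(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2)$. ∎

## 6 Convergence results

### 6.1 Main result

**Theorem 1.** *Let Assumptions 1–3 hold, and let a positive number $L\ge L_P+L_*$ be given. Put $\Lambda=\log(4mnN/\zeta)$. Method (14), applied to $F/L$, uses $N$ gradients of $P$, $N$ proximal steps and $O(N\Lambda^5)$ products. With probability at least $1-\zeta$,*

$$0\le\tilde F(x_N)-F^*\le O\!\left(\Lambda^3\,\frac{LD^2}{N^2}\right).$$

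*The implied constants are absolute.*

*Proof.* The counts follow from $p,S,\ell=O(\Lambda)$. At most $4NSp^2$ estimates are computed, so all are accurate with probability at least $1-\zeta$. We work on this event, with $L=1$, and prove by induction that for $1\le k\le N$,

$$\frac{(k+1)^2}4\,e_k+\frac M2\|z_k-x^*\|^2\le\frac M2D^2+\frac kND^2. \tag{16}$$

Let $0\le k<N$, and suppose that (16) holds at the indices $1,\dots,k$. Then $z_0,\dots,z_k$ lie within $\sqrt2D$ of $x^*$. So does $y_k$, which is a convex combination of them. Hence $\|y_k-x_0\|\le3D$, and Properties 3 and 4 apply.

Divide (15) by $\theta_k^2$. We have $\theta_k^{-2}=(k+2)^2/4\le N^2$. The coefficient of $e_k$ becomes $k(k+2)/4$, which vanishes for $k=0$ and is at most $(k+1)^2/4$. Since $e_k\ge0$, this gives (16) at index $k+1$.

Finally, (16) gives $e_N\le4MD^2/N^2$, and $M=O(\Lambda^3)$. ∎

### 6.2 Consequences for the original criterion

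In the next three corollaries, the hypotheses of Theorem 1 are in force and the conclusions hold with probability at least $1-\zeta$. The *cost* is the total number of products, gradients of $P$ and proximal steps.

**Corollary 1.** *Suppose that $P$ is $\sigma$-strongly convex, with $\sigma>0$ given. For $0<\varepsilon\le D/2$, a point with $\|x-x^*\|\le\varepsilon$ is found at cost*

$$\tilde O\big(\sqrt{L/\sigma}\ \log_2(D/\varepsilon)\big).$$

*Proof.* By (4), $\tilde F(x)-F^*\ge\frac\sigma2\|x-x^*\|^2$. So $N=\tilde O(\sqrt{L/\sigma})$ iterations give $\|x_N-x^*\|\le D/2$. Restart from $x_N$ with $D/2$ in place of $D$. Perform $\lceil\log_2(D/\varepsilon)\rceil$ such runs, sharing the failure probability equally among them. ∎

The output is strictly feasible as soon as $\varepsilon$ is smaller than the distance from $x^*$ to the boundary of $\mathcal C$.

Without strong convexity, we use the condition that $u^2\ddot\psi_i(u)$ is nondecreasing. For the barriers (2), this is the last item of [1, Lemma 1].

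**Corollary 2.** *Suppose that, for all $i$, $I_i=(0,\infty)$ and $u^2\ddot\psi_i(u)$ is nondecreasing. Let $\chi=\min_iw_i^*C_i(x^*)^2$, which equals $\min_i\kappa_i$ for logarithmic barriers. For $0<\varepsilon<\chi/8$, a point $x\in\mathcal C$ with $F(x)-F^*\le\varepsilon$ is found at cost*

$$\tilde O\big(1+D\sqrt{L/\varepsilon}\big).$$

*Proof.* At this cost, Theorem 1 gives $x$ with $\tilde F(x)-F^*\le\varepsilon$. Let $s_i^*=C_i(x^*)$. The $i$th term of $\tilde F$ has curvature at least $w_i^*$ on $(-\infty,s_i^*]$. If $C_i(x)<s_i^*/2$, then (4) would give $\tilde F(x)-F^*\ge\chi/8$. Hence $C_i(x)\ge s_i^*/2$ for all $i$. Since $\ddot\psi_i(s_i^*/2)\le4w_i^*$, we have $\tau_i(4w_i^*)\le s_i^*/2$, and so $F(x)=\tilde F(x)$. ∎

With $B=R=0$, problem (1) is smooth convex minimization. In sufficiently large dimension, that problem requires of the order of $\sqrt{L/\sigma}$ and $D\sqrt{L/\varepsilon}$ gradients respectively, even for randomized methods [18]. The square root dependence of the total cost in Corollary 1 and Theorem 1 is therefore the best possible.

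For logarithmic barriers, the lower curvature bound can also be taken at the solution, at the price of an additive term.

**Corollary 3.** *Let $P$ be quadratic and let all barriers be logarithmic with $\kappa_i\ge1$. Suppose that $\nabla^2(P+B)(x^*)\succeq\sigma_*I$, with $\sigma_*>0$ given. For $0<\varepsilon\le D/2$, a point with $\|x-x^*\|\le\varepsilon$ is found at cost*

$$\tilde O\Big(\sqrt{L/\sigma_*}\ \big[(\sigma_*D^2)^{1/4}+\log_2(D/\varepsilon)\big]\Big).$$

*Proof.* Let $t_i=a_i^T(x-x^*)/C_i(x^*)$, and define $\varrho\ge0$ by

$$\varrho^2=2\mathcal D_P(x,x^*)+\sum_i\kappa_it_i^2.$$

Then $\varrho^2\ge\sigma_*\|x-x^*\|^2$ and $|t_i|\le\varrho$. If $t_i\le0$, the $i$th term of (4) is at least $\kappa_it_i^2/2$. Otherwise it equals $\kappa_i(t_i-\log(1+t_i))\ge\kappa_it_i^2/(2+2t_i)$. Thus

$$\tilde F(x)-F^*\ge\frac{\varrho^2}{2+2\varrho},$$

and the right side increases with $\varrho$. By Theorem 1, a distance bound $D'$ is halved at cost $\tilde O(\sqrt{L/\sigma_*}\,[1+(\sigma_*D'^2)^{1/4}])$. Sum over $D'=D,D/2,\dots$ ∎

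### 6.3 A deterministic method with subspace search

Once $Ad$ is known, the barrier can be evaluated along $d$ without further products. The same holds on the span of all past directions, as in [19]. Combined with the second part of Property 2, this gives a bound in terms of

$$T_*=\operatorname{tr}H(w^*).$$

The exponent $1/3$ below is known for quadratics of bounded trace [20]. A related saving of products is obtained for matrix games in [21].

**Theorem 2.** *Let Assumptions 1–3 hold, with $R=0$ and $P$ $\sigma$-strongly convex. Let $L\ge L_P+T_*$ be given, and put $\Lambda=\log(4mnN)$. There is a deterministic method that uses at most $2N+1$ products and $N$ exact minimizations over affine subspaces of dimension at most $N$, and returns $x$ with*

$$\tilde F(x)-F^*\le O\!\left(\Lambda\,\frac{L_PD^2}{N^2}+\Lambda^4\,\frac{LD^2}{N^3}\right).$$

*In particular, $\tilde O\big(\sqrt{L_P/\sigma}+(L/\sigma)^{1/3}\big)$ products give $\|x-x^*\|\le D/2$. Evaluations of $P$ within the subspace minimizations are not counted.*

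*Proof.* Take $L=1$. Since $L_*\le T_*$, the construction of §4.1 applies, and now $\sum_ic_i^\circ\le5\mathrm e<14$. Put

$$\Gamma=\log(3mN^3),\qquad h=6\Gamma D/N^{3/2},$$

and let all entries of $\nu_0$ equal $48p^2h^2$. For positive prices the maximizer in (7) is unique. By Danskin's theorem, $G(\cdot,\nu)$ is then differentiable, and the derivative of $\Psi_i$ is the number $g$ of Property 2. Moreover $G(\cdot,\nu)$ is strongly convex.

For $k=0,\dots,N-1$, let $g_k=\nabla_xG(x_k,\nu_k)$. If $g_k=0$, return $x_k$. Otherwise put

$$d_k=-g_k/\|g_k\|,\qquad\nu_{k+1}=\nu_k+4ph^2(Ad_k)^2,$$

and let $x_{k+1}$ minimize $G(\cdot,\nu_{k+1})$ on $x_0+\operatorname{span}(d_0,\dots,d_k)$. After the last iteration, return $x_N$. Besides $Ax_0$, each iteration needs two products.

By optimality of $x_k$, the vector $g_k$ is orthogonal to $d_0,\dots,d_{k-1}$. So the $d_k$ are orthonormal, and all prices stay below $52p^2h^2$. With $\epsilon_k=G(x_k,\nu_k)-F^*$, inequality (8) gives

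$$\tilde F(x_k)-F^*\le\epsilon_k+728p^2h^2. \tag{17}$$

Since $G(x^*,\nu_k)\le F^*$, convexity and orthogonality give

$$\epsilon_k\le g_k^T(x_k-x^*)=g_k^T(x_0-x^*). \tag{18}$$

If the method stops early, then $\epsilon_k\le0$ and (17) proves the theorem. Suppose that it does not.

The second part of Property 2 applies to every step $\alpha d_k$ with $0\le\alpha\le h$, and $\Psi_i$ is nonincreasing in the price. Hence $\epsilon_{k+1}\le\epsilon_k-\alpha\|g_k\|+L_P\alpha^2/2$. Taking $\alpha=\min(h,\|g_k\|/L_P)$ yields

$$\epsilon_k-\epsilon_{k+1}\ge\tfrac12\min\big(h\|g_k\|,\ \|g_k\|^2/L_P\big). \tag{19}$$

Assume that $\epsilon_N>8\Gamma L_PD^2/N^2$. By (19), the same lower bound holds for every $\epsilon_k$. By Bessel's inequality, at least $N/2$ indices $k<N$ satisfy $|d_k^T(x_0-x^*)|\le D\sqrt{2/N}$. For these indices, (18) gives $\|g_k\|\ge\epsilon_k\sqrt{N/2}/D$, and then (19) gives $\epsilon_{k+1}\le(1-2\Gamma/N)\epsilon_k$. Therefore $\epsilon_N\le \mathrm e^{-\Gamma}\epsilon_0$.

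To bound $\epsilon_0$, take $w=(4,\dots,4)$. Then $G(\cdot,\nu_0)\le F^w$. The function $F^w$ has a $(1+4m)$-Lipschitz gradient and, by Lemma 2, attains its minimum $F^*$ at $x^*$. So $\epsilon_0\le3mD^2$.

In all cases, $\epsilon_N\le8\Gamma L_PD^2/N^2+D^2/N^3$, and (17) gives the stated bound. The last claim follows from (4). ∎

## 7 Application examples

### 7.1 Image reconstruction under Poisson noise

Let $y\sim\mathrm{Poisson}(\Phi x+r)$, with $\Phi\ge0$ and $r\ge0$. Take

$$B(x)=-\sum_{i:\,y_i>0}y_i\log[\Phi x+r]_i.$$

Put the linear part of the negative log-likelihood and any convex roughness penalty with Lipschitz gradient in $P$. Put the positivity constraint and any separable convex prior, such as the gamma prior of [1], in $R$. If $\hat y=\Phi x^*+r$ denotes the fitted data, then

$$L_*=\Big\|\sum_{i:\,y_i>0}\frac{y_i}{\hat y_i^2}\,\Phi_i\Phi_i^T\Big\|,$$

where $\Phi_i^T$ is the $i$th row of $\Phi$. This is the norm of the observed Fisher information at the reconstruction.

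The counts are integers, so $\chi\ge1$. By Corollary 2, any accuracy $\varepsilon<1/8$ on the penalized log-likelihood is reached with $\tilde O(1+D\sqrt{L/\varepsilon})$ projections and backprojections. This includes the case $r=0$, where the gradient has no Lipschitz constant on the positive orthant.

### 7.2 Sparse regression

For $\lambda_1,\lambda_2>0$, consider the elastic net problem

$$\min_b\ \tfrac12\|Xb-y\|^2+\lambda_1\|b\|_1+\tfrac{\lambda_2}2\|b\|^2.$$

With $X_j$ the $j$th column of $X$, its dual is

$$\min_x\ \tfrac12\|x-y\|^2+\frac1{2\lambda_2}\sum_j\sum_{\pm}\min(\lambda_1\pm X_j^Tx,\,0)^2.$$

Assumption 2 holds with $I_i=\mathbb R$. One of the two terms of index $j$ has nonzero curvature at $x^*$ exactly when $|X_j^Tx^*|>\lambda_1$, that is, when $j$ belongs to the support $\Sigma$ of the primal solution. Hence $L_*=\|X_\Sigma\|^2/\lambda_2$.

Given a bound $L\ge1+\|X_\Sigma\|^2/\lambda_2$, Corollary 1 solves the dual with $\tilde O(\sqrt L)$ products per digit of accuracy. The support need not be known, and nothing is assumed about the other columns.

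## 8 Conclusion

For convex criteria whose barrier terms have concave derivatives, the curvature at the minimizer determines a global accelerated rate, up to logarithmic factors. The rate is proved for the clipped criterion $\tilde F$. It transfers to the distance to the solution under strong convexity, and to $F$ itself at small tolerances for the barriers (2). Property 1 shows that the classical interior descent methods with diagonal preconditioning cannot reach it through any choice of stepsize.

These are complexity results. The constants and the powers of the logarithms are large, and we make no claim of practical efficiency. The quantity $L_*$ can itself be large when $x^*$ is close to the boundary. We leave open whether the additive term in Corollary 3 can be removed, whether Theorem 1 needs randomization, and whether the results extend to nonlinear constraints.
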